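# Serving Splitting Intervals with Unknown Breaks

Claude

*Autonomous unpublished manuscript*

## Abstract

A client is present during a time window, is active for a declared total time within it, and must receive a declared amount of data while active. It may take any finite number of breaks, which the scheduler discovers only as they happen. A single server can divide its speed arbitrarily among the active clients. We ask how much speed guarantees service to all of them. Our benchmark, $OPT$, is the speed needed by a scheduler that knows all breaks in advance, in the worst case over the breaks.

When the requests are announced in advance, unknown breaks cost only a constant factor. For arbitrary windows, active times and demands, we construct in polynomial time a deterministic scheduler of speed $O(OPT)$. Up to a constant factor, the required speed is the largest ratio, over all sets of requests, between their total demand and the maximum weight of an independent set of their windows.

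When the requests arrive online, the optimal factor is $\Theta(\log\log\Delta)$, where $\Delta$ bounds the ratio between the longest and shortest active times. Here the scheduler is given $\Delta$ and an upper bound on $OPT$, and its speed is compared with that bound. The algorithm is deterministic and need not know when windows end. The lower bound holds for every scheduler that never fails, even if each window is revealed on arrival.

# Chapter 1. Introduction

## 1.1 Problem Statement

An input $\sigma$ is a set of $n$ requests. Request $j$ has a *window* $W_j=[r_j,d_j)$, a *length* $0<B_j\le |W_j|$ and a *demand* $P_j>0$.

A *splitting* chooses for every request a splitting interval $I_j\subseteq W_j$, that is, a finite union of half-open segments of total length $B_j$. The request is *active* during $I_j$. Neither the number of segments nor their individual lengths is restricted.

A server of speed $s$ transmits to the active requests at rates whose sum is at most $s$. Each request $j$ must receive $P_j$ units of data during $I_j$. The scheduler sees which requests are currently active, but it does not see their future breaks. We seek the smallest speed at which it can serve every request under every splitting.

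**Example 1.1.1** Let $\Delta$ be an integer. Take $\Delta^2$ requests with $B_j=P_j=1$ and windows $[i,i+1)$, $0\le i<\Delta^2$. Add one long request with $B_j=P_j=\Delta$ and window $[0,\Delta^2+\Delta)$. Speed 2 suffices, since at most two requests are active together. However, the long request may be active exactly when the server is busy with the others. Section 3.1 shows that this defeats every fixed order of priorities.

## 1.2 Motivation

Shapira [12] used splitting intervals to model clients who pause and resume a video program. In her *partial information model* the splitting points are hidden from the scheduler, as they are in practice. For selecting requests on one exclusive stream, she proved lower bounds that are linear in the longest break or the longest segment.

These bounds lead to a question about capacity. Suppose that bandwidth can be shared, and that the operator promises each client its data within an agreed amount of active time. How large must the server be, and how should it be run? We study this capacity version of the partial information model. It differs from the selection problem in that rates are flexible and no request may be rejected.

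## 1.3 Related Work

**Splitting intervals.** Bar-Yehuda et al. [2] gave a $2t$-approximation for selecting disjoint intervals of at most $t$ segments. Bachmann, Halldórsson and Shachnai [1] studied online selection. In both works all segments of a request are known when it is considered.

**Requests without breaks.** If $B_j=|W_j|$ for all $j$, our problem is preemptive scheduling with deadlines. Feasibility is then a flow problem [9], and Earliest Deadline First (EDF) succeeds online whenever any schedule does [5]. Online arrivals therefore require no extra speed in that case.

**Self-suspending tasks.** The closest model is dynamic self-suspension in real-time systems, surveyed in [4]. There, recurrent jobs may suspend arbitrarily within a total allowance. Chen [3] showed that fixed priorities, EDF and Least Laxity First have unbounded speedup factors when suspensions are not sped up. Example 1.1.1 is in the spirit of his instances. Günzel, Chen and Chen [8] give sufficient schedulability tests for a family of EDF-like rules. Our inputs need not recur, and our splittings are specified in clock time rather than by a job's progress.

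**Techniques.** Building an allocation layer by layer, with bounded overlap in each layer, is familiar from interval coloring [10] and storage allocation [7]. Lemma 3.4 is a Carleson-type packing condition (see [11]), and Lemma 3.5 uses the greedy argument of the Vitali covering lemma. Our lower bound uses a random input, following Yao [13].

## 1.4 Main Results

- If all triples $(W_j,B_j,P_j)$ are announced in advance, a deterministic scheduler of speed $O(OPT)$ can be computed in polynomial time (Theorem 3.2).
- Suppose that requests arrive online, with $OPT\le s$ and length ratio at most $\Delta$ for known $s$ and $\Delta$. Then speed $O(s\log\log\Delta)$ suffices (Theorem 4.1).
- In the same online setting, speed $\Omega(s\log\log\Delta)$ is necessary for any scheduler that never fails. This holds even when $P_j=B_j$ and any two windows are nested or disjoint (Theorem 4.3).

None of these bounds depends on the number of breaks or on their lengths. For comparison, serving each request at a constant rate loses a factor $\Omega(\log\Delta)$, and fixed priorities lose $\Omega(\Delta)$. We know of no earlier sublogarithmic guarantee for arbitrary sets of requests.

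## 1.5 Organization of this Work

Chapter 2 relates $OPT$ to independent sets. Chapter 3 treats requests announced in advance, and Chapter 4 treats online arrivals. Chapter 5 lists open problems.

# Chapter 2. Preliminaries

## 2.1 Performance Measures

**Definition 2.1** $OPT(\sigma)$ is the least speed at which every splitting of $\sigma$ has a feasible schedule. The schedule may depend on the entire splitting.

**Definition 2.2** A scheduler *serves* $\sigma$ if it meets all demands under every splitting, without knowing future breaks. An *online* scheduler, in addition, learns of request $j$ only at time $r_j$.

No scheduler serves $\sigma$ with speed below $OPT(\sigma)$. Throughout, $|A|$ is the Lebesgue measure of $A$, and logarithms are to base 2.

## 2.2 Graph-theoretic Definitions

For a set $F$ of requests, let $P(F)=\sum_{j\in F}P_j$. Let $\alpha(F)$ be the largest value of $\sum B_j$ over subsets of $F$ with pairwise disjoint windows. This is the maximum weight of an independent set in the interval graph of the windows. The *Hall ratio* of $\sigma$ is

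$$H=\max_{\emptyset\ne F\subseteq\sigma}\frac{P(F)}{\alpha(F)}.$$

**Lemma 2.1** *(a) If a measure $\nu$ satisfies $\nu(W_j)\ge B_j$ for all $j\in F$, then $P(F)\le H\,\nu(\mathbb R)$.*

*(b) $H/2\le OPT\le H$.*

**Proof:** Summing over disjoint windows gives $\alpha(F)\le\nu(\mathbb R)$, which proves (a).

By the max-flow min-cut theorem [6], a splitting is feasible at speed $s$ if and only if $P(F)\le s\,|\bigcup_{j\in F}I_j|$ for all $F$. Apply (a) to Lebesgue measure on this union. It follows that $OPT\le H$.

For the other inequality, fix $F$ and define a finitely supported measure by

$$\nu([\tau,\infty))=\alpha(\{j\in F:r_j\ge\tau\}).$$

Its mass is $\alpha(F)$. Also, $\nu(W_j)\ge B_j$ for $j\in F$, since $W_j$ is disjoint from all windows starting at $d_j$ or later.

Feed the atoms of $\nu$ as work into a queue of unit rate, once with time running forward and once with time running backward. Let $A$ be the closure of the union of the two busy sets. Then $|A|\le2\alpha(F)$.

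We claim that $|A\cap W_j|\ge B_j$ for $j\in F$. This is clear if $W_j\subseteq A$. Otherwise, both queues are empty at some $\tau\in W_j$. The forward queue then processes all atoms of $[r_j,\tau]$ within that interval, and the backward queue does the same for $[\tau,d_j)$. Thus $|A\cap W_j|\ge\nu(W_j)\ge B_j$.

We may therefore choose $I_j\subseteq A$ for every $j\in F$. Hence $P(F)\le 2\alpha(F)\cdot OPT$. ∎

# Chapter 3. Requests Announced in Advance

## 3.1 Simple Algorithms

**Observation 3.1** *Serving each request at the constant rate $P_j/B_j$ may require speed $\Omega(\log\Delta)\cdot OPT$. Giving the whole server to the first active unfinished request in a fixed order may require speed $\Omega(\Delta)\cdot OPT$, whatever the order.*

**Proof:** For the first rule, take $W_i=[0,2^i)$ and $B_i=P_i=2^i$ for $0\le i\le\log\Delta$. Then $H\le2$, but all the rates add up at time 0.

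For the second rule, use Example 1.1.1 with speed at most $\Delta$. If the long request precedes some unit request, make it active throughout that request's window, and not before. The unit request receives nothing. Otherwise, make the long request active in the first $1/\Delta$ of each unit window. Then the long request receives nothing. ∎

## 3.2 The Blocks-and-Lanes Algorithm

We divide the server into *lanes* of fixed speed, and give each request an allowance in each lane. While constructing the lanes, we maintain a measure that will show, through Lemma 2.1(a), that their total speed is necessary.

The *class* $b_j$ of request $j$ is the least integer power of 16 that is at least $B_j$. Place an *atom* of mass $b_j$ in each window $W_j$, at distinct points. A *block* is a set $X$ of atoms together with a class. We write $m(X)$ for its mass and $[X]$ for its *hull*, the smallest closed interval containing it.

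The algorithm maintains a family of *live* blocks. Initially each atom is a live block whose class is its mass. A request is *open* while some of its demand is unallocated. We use the following terms.

- $U_j$ is the union of the live blocks that are contained in $W_j$ and have class less than $b_j$. Request $j$ is *heavy* if $m(U_j)\ge b_j$.
- A live block $X$ *supports* $j$ if its class is $b_j$ and $m(X\cap W_j)\ge b_j/4$.
- An open request is *private* to $X$ if it is not heavy and $X$ is the only live block supporting it.

> **Blocks-and-Lanes (BL):** For rounds $\ell=1,2,\dots$, while some request is open:
>
> 1. While some live block $X$ has no private request:
>    - While some open request would be neither heavy nor supported if $X$ were deleted, choose such a request $j$ of smallest class. Create a live block of class $b_j$ whose atoms are $U_j$.
>    - Delete $X$.
> 2. For each live block $X$, choose a private request $j(X)$. Let $q(X)$ be the mass of the atoms of $X$ that belong to no live block of smaller class.
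> 3. Allocate $w_\ell\,q(X)$ units of the demand of $j(X)$ to lane $\ell$, for each live $X$. Take $w_\ell$ as large as possible without exceeding any remaining demand.
>
> At run time, lane $\ell$ has speed $160w_\ell$. Among the active requests whose allowance in this lane is not exhausted, it serves one of smallest class.

**Theorem 3.2** *BL constructs its lanes in polynomial time, and serves $\sigma$ with speed at most $3200H\le 6400\cdot OPT$.*

We first check that the algorithm is well defined. Step 1 keeps every open request heavy or supported. A new block is a union of live blocks of smaller class, which we call its *parts*. Creating it changes no set $U_i$ and makes no request private to $X$.

Consequently, when a block is created for $j$, that request is heavy and would cease to be heavy without $X$. In particular, $X$ has class less than $b_j$, and no live block supports $j$ just before the creation.

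The sets $U_j$ only shrink. Since we choose the smallest class first, $j$ is never heavy again once $X$ is deleted. Thus at most $n$ blocks are created in total. Finally, a live block of smallest class has $q(X)>0$, so every round closes a request. There are at most $n$ rounds, and the running time is polynomial.

The rest of the proof uses three lemmas.

**Lemma 3.3** *The following hold at all times.*

*(i) A block of class $b$ has mass between $b$ and $16b/15$.*

*(ii) If $X,Y$ are live, $Y$ has smaller class than $X$, and $Y\subseteq[X]$, then $Y\subseteq X$.*

*(iii) Among live blocks of one class, no hull contains another, and each point lies in at most two hulls.*

*(iv) For any class $b$ and point $\tau$, the live blocks of class less than $b$ whose hulls contain $\tau$ have total mass at most $b/7$.*

**Proof:** Part (iv) follows from (i) and (iii), since $2\cdot\frac{16}{15}\cdot\frac b{15}<\frac b7$.

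Say that a block $X$ of class $b$ *leans left* at $\tau\in[X]$ if $m(X\cap(-\infty,\tau])\ge b/2$. Define leaning right symmetrically. A block leans at least one way at each point of its hull. We strengthen the second assertion of (iii): two live blocks of one class never lean the same way at the same point.

All assertions hold initially and survive deletions. Consider the creation of a block $Y$ of class $b$ for request $j$.

For (i), deleting one block of smaller class would bring $m(U_j)$ below $b$. Hence $b\le m(Y)<b+\frac{16}{15}\cdot\frac b{16}=\frac{16b}{15}$.

For (ii), $Y$ contains every live block of smaller class inside $[Y]\subseteq W_j$. Conversely, if $Y$ lies in the hull of a live block of larger class, then that block contains each part of $Y$, by induction.

For (iii), let $X$ be an existing live block of class $b$. Recall that it does not support $j$. If $[X]\subseteq[Y]$, then $X\subseteq W_j$. If $[Y]\subseteq[X]$, then $X$ contains all parts of $Y$, by (ii). In both cases $X$ would support $j$.

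Now suppose that $X$ and $Y$ both lean left at $\tau$. If $\min X\ge\min Y$, then $X$ has mass at least $b/2$ in $[Y]\subseteq W_j$, a contradiction. Otherwise, $[\min Y,\tau]\subseteq[X]$. Each atom of $Y$ in this interval belongs to a part that either lies in the interval, and hence in $X$, or has $\tau$ in its hull. By (iv),

$$m(X\cap W_j)\ge b/2-b/7>b/4,$$

again a contradiction. Leaning right is symmetric. ∎

**Lemma 3.4** *Consider Step 2 of any round, and let $j=j(X)$. The sum of $q(Y)$, over the live blocks $Y$ of class at most $b_j$ for which $W_{j(Y)}$ meets $W_j$, is at most $10b_j$.*

**Proof:** By Lemma 3.3(iii), an atom contributes to at most two values $q(Y)$. Since $j$ is not heavy, the blocks of smaller class contained in $W_j$ contribute at most $2m(U_j)<2b_j$. Since $j$ is private to $X$, no other block of class $b_j$ is contained in $W_j$.

Fix a class and consider its blocks that are not contained in $W_j$. At most four have $r_j$ or $d_j$ in their hulls. The others lie entirely to the left or to the right of $W_j$.

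At most one block on the left is counted in the sum. Indeed, suppose that $Y$ and $Y'$ both are, with $r_{j(Y)}\le r_{j(Y')}$. As $W_{j(Y)}$ meets $W_j$, it contains $Y'\cap W_{j(Y')}$. Thus $Y'$ supports $j(Y)$, which is impossible. The same argument applies on the right.

Counting $X$ separately, the sum is at most

$$2b_j+\frac{16}{15}b_j+6\left(\frac{16}{15}\right)^2b_j<10b_j.\qquad ∎$$

**Lemma 3.5** $\sum_\ell w_\ell\le20H$.

**Proof:** Let $V$ be a block that is live in Step 2 of the last round, and put

$$F=\{j:m(V\cap W_j)\ge B_j/4\}.$$

Lemma 2.1(a) gives $P(F)\le4H\,m(V)$. It suffices to show that each round $\ell$ allocates at least $w_\ell\,m(V)/5$ units of the demand of $F$.

Consider Step 2 of round $\ell$. Every created block is a union of blocks that were live just before its creation. Tracing backward, $V$ is a union of currently live blocks. Scan these blocks in nonincreasing order of class, and choose a block if its hull misses all previously chosen hulls. Let $S$ be the sum of the classes of the chosen blocks.

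Take a chosen block $X$ of class $b$. By Lemma 3.3, a live block of class at most $b$ whose hull meets $[X]$ is either contained in $X$ or has an endpoint of $[X]$ in its hull. The union of all such blocks has mass at most

$$3\cdot\frac{16b}{15}+\frac{2b}7<\frac{7b}2.$$

Therefore $m(V)\le 7S/2$.

Each atom of $X$ contributes to $q(X)$, or to $q(Y)$ for some live $Y$ of smaller class. Blocks $Y$ of the latter kind that are not contained in $X$ have an endpoint of $[X]$ in their hulls. They account for mass at most $2b/7$. Hence the live blocks contained in $X$ have total $q$-value at least $5b/7$. The chosen blocks are disjoint, so

$$\sum_{Y\subseteq V,\ Y\text{ live}}q(Y)\ \ge\ \frac{5S}7\ \ge\ \frac{m(V)}5.$$

Each $Y$ in this sum supports $j(Y)$, and so $j(Y)\in F$. ∎

**Proof of Theorem 3.2:** The total speed is at most $3200H$ by Lemma 3.5. Suppose that, under some splitting, request $j$ does not exhaust its allowance in lane $\ell$. Throughout $I_j$, that lane serves requests of class at most $b_j$ whose windows meet $W_j$. It delivers $160w_\ell B_j>10w_\ell b_j$ units to them. By Lemma 3.4 this exceeds their total allowance, a contradiction. Hence all allowances are delivered, and those of $j$ sum to $P_j$. ∎

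# Chapter 4. Online Arrivals

The lanes that BL gives a request depend on requests arriving later in its window. We now determine the cost of not knowing them.

## 4.1 The Rising Threshold Algorithm

The scheduler is given $s\ge OPT$ and $\Delta\ge4$, with $B_i/B_j\le\Delta$ for all $i,j$. Dividing all demands by $2s$, we may assume $H\le1$. Put

$$N=4\lceil\log\Delta\rceil+100,\qquad \rho_j=2P_j/B_j.$$

Requests whose windows share a point, and whose lengths lie in a range $[x,2x)$, have total demand at most $2x$. Their rates $\rho_j$ therefore sum to at most 4. In particular, the rates of all requests present at one time sum to at most $N-1$.

In this section, request $j$ has *class* $c\in\mathbb Z$ if $N^{2c}\le B_j<N^{2c+2}$. Even and odd classes are scheduled independently, so fix one parity. Let $\lambda_{<c}(\tau)$ be the total rate given at time $\tau$ to the classes of that parity below $c$. Define $\lambda_{\le c}$ similarly.

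> **Rising Threshold (RT):** Each request $j$ has a threshold $\theta_j$, initially $-1/N$. Whenever a request $j$ of class $c$ is active and unfinished:
>
> - If $\lambda_{<c}(\tau)\le\theta_j$, serve it at rate $\rho_j$.
> - Otherwise, let it wait, and increase $\theta_j$ at rate $2N/B_j$.

By induction on the class, all transmission rates are step functions with finitely many pieces. The algorithm never uses $d_j$.

**Theorem 4.1** *Given $s$ and $\Delta\ge4$, RT serves every input with $OPT\le s$ and length ratio at most $\Delta$, using speed $O(s\log\log\Delta)$.*

Let $a_c=N^{2c-2}/12$. The analysis rests on one property of the thresholds.

> $(*)$ If a request $j$ of class $c$ is served at time $\tau$, there is a set $E\subseteq[r_j,\tau]$ of measure $6a_c$ on which $\lambda_{<c}\ge\lambda_{<c}(\tau)-1/N$.

Indeed, $\theta_j$ has risen from $\lambda_{<c}(\tau)-1/N$ to $\lambda_{<c}(\tau)$. This took $B_j/(2N^2)\ge6a_c$ units of waiting, during which $\lambda_{<c}$ exceeded $\theta_j$.

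A set of heavily loaded times may meet each window in very little measure, and then Lemma 2.1(a) says little about it. The next lemma moves the set locally to correct this, one class at a time. All sets of times below are finite unions of intervals.

**Lemma 4.2** *Let $|A|=m\ge6a_c$. There are a set $A'$ of measure $m$, and numbers $t_j$ for the requests of class $c$, such that:*

*(i) $\big||A'\cap I|-|A\cap I|\big|\le12a_c$ for every interval $I$;*

*(ii) either $t_j=0$, or $a_c/N^2\le t_j\le\min\{B_j,|A'\cap W_j|\}$;*

*(iii) $\displaystyle\int_A\lambda_{\le c}\le\int_{A'}\lambda_{<c}+3\sum_j\rho_jt_j+\frac{3m}N$.*

**Proof:** Write $a=a_c$. For each positive integer $i$ with $3ai<m$, choose a cut point that has measure $3ai$ of $A$ to its left. A window meeting $A$ in measure less than $3a$ contains at most one cut point. The requests of class $c$ are thus covered by three groups:

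1. those with $|A\cap W_j|\ge3a$;
2. those whose windows contain no odd cut point;
3. those whose windows contain no even cut point.

Choose a group that receives at least a third of the data sent to class $c$ during $A$. All numbers $t_j$ not specified below are zero.

For group 1, take $A'=A$. Let $t_j$ be the larger of $a$ and the time for which $j$ is served during $A$. Then (i)–(iii) hold.

For group 2 or 3, the corresponding cut points divide the line into at most $m/(6a)+2\le m/(2a)$ cells. Each cell meets $A$ in measure at most $6a$, and each window of the group lies in one cell. Let $\mu(\tau)$ be the total rate given to the group, so that

$$\int_A\lambda_{\le c}\le\int_A(\lambda_{<c}+3\mu).$$

For a cell $Z$, put $A_Z=\{\tau\in A\cap Z:\mu(\tau)>0\}$ and $\beta=|A_Z|$.

If $\beta<a/N^2$, leave the cell unchanged. Together, these cells contribute at most $3m/(2N)$ to $\int_A3\mu$.

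Otherwise, choose $\tau\in A_Z$ maximizing $\lambda_{<c}+3\mu$. Among the requests of the group served at $\tau$, apply $(*)$ to one with the latest arrival. The resulting set $E$ lies in the windows of all these requests, and hence in $Z$.

Since $|(A\cap Z)\setminus A_Z|\le6a-\beta$, there is a set $E'\subseteq E$ of measure $\beta$ that is disjoint from $A\setminus A_Z$. Replace $A_Z$ by $E'$, and set $t_j=\beta$ for the requests of the group served at $\tau$. These numbers satisfy (ii), and

$$\int_{A_Z}(\lambda_{<c}+3\mu)\le\int_{E'}\lambda_{<c}+\frac\beta N+3\sum_{j:\,W_j\subseteq Z}\rho_jt_j.$$

Summing over the cells proves (iii). The measure in each cell is preserved, and an interval cuts at most two cells. This proves (i). ∎

**Proof of Theorem 4.1:** After waiting for $B_j/2$ time units, request $j$ has threshold $N-1/N$ and never waits again. It therefore receives $\rho_jB_j/2=P_j$ units during $I_j$.

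To bound the speed, fix a time $\tau$. Let $c^*$ be the highest class of the fixed parity served at $\tau$. This class spans at most $2\log N+1$ ranges $[x,2x)$, so its total rate is at most $8\log N+4$. It remains to bound $z=\lambda_{<c^*}(\tau)$.

Start with the set given by $(*)$, of measure $m=6a_{c^*}$. Apply Lemma 4.2 successively to the nonempty lower classes of this parity, in decreasing order. There are at most $N$ of them. Let $A^*$ be the final set. Adding the inequalities (iii) gives

$$(z-1/N)\,m\le3\sum_j\rho_jt_j+3m.\tag{4.1}$$

Consider a request $j$ of class $c$ with $t_j>0$. The later applications change the measure in $W_j$ by at most

$$12\sum_{i\ge1}a_{c-2i}\le\frac{24a_c}{N^4}\le\frac{t_j}2.$$

Hence $|A^*\cap W_j|\ge t_j/2$. Moreover, $N^{-7}\le t_j/B_j\le1$.

Let $F_i$ consist of the requests with $2^{-i-1}<t_j/B_j\le2^{-i}$, where $0\le i\le7\log N$. Apply Lemma 2.1(a) to $2^{i+2}$ times Lebesgue measure on $A^*$. We get $P(F_i)\le2^{i+2}m$, and therefore

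$$\sum_{j\in F_i}\rho_jt_j\le2^{1-i}P(F_i)\le8m.$$

By (4.1), $z\le168\log N+28$. Adding the two parities and undoing the scaling gives speed $O(s\log N)=O(s\log\log\Delta)$. ∎

## 4.2 Lower Bound

**Theorem 4.3** *For every sufficiently large $\Delta$ there is an $s$ with the following property. An online scheduler that serves all inputs with $OPT\le s$ and length ratio at most $\Delta$ needs speed $\Omega(s\log\log\Delta)$.*

*This holds even if $P_j=B_j$, any two windows are nested or disjoint, and each window is revealed on arrival. It also holds for randomized schedulers that succeed with probability one.*

Each request in the construction passes through phases in which it is active more and more rarely. Few requests pass through all their phases, but the scheduler cannot tell which ones will.

**The input.** Let

$$R=\lfloor\tfrac14\log\log\Delta\rfloor,\qquad K=2^R,\qquad Q=RK,\qquad L=Q^2,\qquad M=K^{4K}.$$

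There are $L$ *levels*. A request of level $c$ has length and demand $B_c=M^c$. The length ratio is at most $\Delta$, since $\log M^L=4R^3K^3\le2^{4R}$ for large $R$.

Divide the levels into $Q$ *stages*, each of $Q$ consecutive levels, numbered upward. There are also $K$ *colors* $1,\dots,K$. For each $r\in\{1,\dots,R\}$, divide the colors into $K/2^r$ runs of $2^r$ consecutive colors. In every stage, assign each such run to $2^r$ distinct levels. This uses exactly the $RK$ levels of the stage. Let $k_c$ be the size of the run of level $c$, and let $y_c$ be its first color.

A *frame* is a unit time interval containing $K$ disjoint slots, where the slot of color $y$ has length $K^{-y}$. We treat frames as level 0. A request of level $c\ge1$ is generated as follows.

- It passes through *phases* of colors $y_c,y_c+1,\dots$. After each of its first $k_c-1$ phases, an independent coin lets it continue with probability $1/K$. It is *complete* if it has $k_c$ phases.
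- A phase of color $y$ consists of successive objects of level $c-1$, generated until together they contain at least $N_{c,y}=B_cK^y/k_c$ frames.
- During this phase, the request is active exactly in the slots of color $y$ of the first $N_{c,y}$ frames. This gives it $B_c/k_c$ units of active time.
- An incomplete request has its remaining active time in one segment at the end of its window.

Note that $N_{c,y}\ge B_c$. By induction on $c$, a phase contains at most $2N_{c,y}$ frames, and a request of level $c$ with last color $y$ contains at most

$$4N_{c,y}\le4B_cK^K\le B_{c+1}\tag{4.2}$$

frames. We may therefore give all windows of level $c$ the same length $D_c=B_{c+1}D_{c-1}+B_c$, where $D_0=1$. The objects of level $c-1$ are placed consecutively from the start of the window. In particular, windows reveal nothing about future coins.

The input is one request of level $L$, together with everything generated inside it. Each level has at most $J=M^{L+1}$ requests.

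For each level, draw in advance $J$ independent variables, which give the numbers of phases of its successive requests. Call the outcome *regular* if the following holds for every level $c$, every $Z\ge M/(4K^K)$ consecutive variables of that level, and every $i\le k_c$:

> The number of these variables that are at least $i$ lies between $\frac12ZK^{1-i}$ and $2ZK^{1-i}$.

Each expectation $ZK^{1-i}$ is at least $K^{2K}/4$. By the Chernoff bound, the probability $\delta$ of an irregular outcome is at most $2LKJ^2\exp(-K^{2K}/32)$. Since $\log J$ is polynomial in $K$, for large $R$ we have

$$J\delta\le\tfrac12K^{-K}.\tag{4.3}$$

**Lemma 4.4** *A regular outcome gives an input with $H\le66Q$.*

**Proof:** If a request has run size $2^r$ and last color $y$, define its *type* to be $q=r-Ry$. There are $Q$ consecutive possible types, and the type determines $r$ and $y$.

Let request $j$ have type $q$ and contain $\Phi_j$ frames. By (4.2), $\Phi_j\le4B_j2^{-q}$.

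Consider the $Z$ requests of some lower level $c$ inside $j$. They use consecutive variables, and $Z\ge M/(4K^K)$ by (4.2). By regularity,

$$\Phi_j\ge\sum_{i=1}^{k_c}\tfrac12ZK^{1-i}N_{c,\,y_c+i-1}=\tfrac12ZB_cK^{y_c}.$$

Those whose last color is $y'$ have total length at most $2ZK^{y_c-y'}B_c\le4K^{-y'}\Phi_j$.

In one stage, only $2^{r'}$ levels can produce the type $q'=r'-Ry'$. Hence the requests strictly inside $j$ that belong to a given stage and have type $q'$ have total length at most

$$4\cdot2^{q'}\Phi_j\le16\cdot2^{q'-q}B_j.$$

Partition all requests into fewer than $2Q$ *diagonals*, according to the value of stage minus type. A request inside $j$ on the same diagonal has type $q'\le q$, and $q'$ determines its stage. Such requests, including $j$, have total length at most $33B_j$.

Let $F$ be a subset of one diagonal. Its maximal windows are disjoint, and demands equal lengths, so $P(F)\le33\alpha(F)$. Summing over the diagonals proves the lemma. ∎

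**Proof of Theorem 4.3:** Take $s=66Q$. Consider a deterministic scheduler of speed $s'$ that serves all inputs with $OPT\le s$. By Lemmas 2.1 and 4.4, it succeeds on every regular outcome.

Give weight $K^y$ to each unit of data transmitted in a slot of color $y$. A frame then carries weight at most $Ks'$. Let $\Phi$ be the total number of frames, and let $X_c$ be the weight received by level $c$. Thus

$$\sum_{c=1}^L\mathbb E[X_c]\le Ks'\,\mathbb E[\Phi].\tag{4.4}$$

Fix $c$ and write $k=k_c$. Let $g_{e,i}$ be the data that the $e$-th request of level $c$ receives in its $i$-th phase, or zero if there is no such phase. Let $C_e$ indicate that this request exists and is complete.

Given the history up to the end of its $i$-th phase, the request is complete with probability $K^{i-k}$. Since the scheduler is online, $\mathbb E[C_eg_{e,i}]=K^{i-k}\,\mathbb E[g_{e,i}]$. Therefore

$$\mathbb E[X_c]=\sum_{e,i}K^{y_c+i-1}\,\mathbb E[g_{e,i}]=K^{y_c+k-1}\,\mathbb E\Big[\sum_eC_e\sum_ig_{e,i}\Big].$$

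On a regular outcome, a complete request must receive $B_c$ units during its phases.

Let $n_c\ge1$ be the expected number of requests of level $c$. The existence of a request is independent of its own coins, so the expected number of complete requests is $n_cK^{1-k}\ge K^{-K}$. By (4.3), irregular outcomes account for at most half of this expectation. Hence

$$\mathbb E[X_c]\ge\tfrac12n_cB_cK^{y_c}.$$

On the other hand, every frame lies in a phase of some request of level $c$, so

$$\mathbb E[\Phi]\le n_c\sum_{i=1}^kK^{1-i}\cdot2N_{c,\,y_c+i-1}=2n_cB_cK^{y_c}.$$

Thus $\mathbb E[X_c]\ge\mathbb E[\Phi]/4$ for every level. Now (4.4) gives

$$s'\ge\frac L{4K}=\frac{QR}4=\frac R{264}\,s=\Omega(s\log\log\Delta).$$

Finally, the construction has finitely many outcomes. If a randomized scheduler succeeds with probability one on each regular outcome, some fixed choice of its random bits succeeds on all of them. The bound therefore applies to it as well. ∎

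# Chapter 5. Summary and Open Problems

With a shared server and requests announced in advance, the Hall ratio determines the required speed up to a constant factor, although the breaks are unknown. With online arrivals, the additional factor is $\Theta(\log\log\Delta)$. This factor is caused by the breaks, since without them online arrivals cost nothing.

**Constants.** We did not optimize the constant in Theorem 3.2. Its best value is open.

**Selecting requests.** Given a server that is too slow for all requests, one would like to find a most valuable subset that it can guarantee. Theorem 3.2 tests a given subset up to a constant factor in speed, but does not choose one.

**Few breaks or rare failures.** The proof of Theorem 4.3 uses many segments per request, and it uses events of very small probability. Better online bounds may be possible if the number of breaks is small, or if each request may fail with a small probability.

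# Bibliography

[1] U. T. Bachmann, M. M. Halldórsson, and H. Shachnai. "Online Selection of Intervals and t-Intervals". *Information and Computation*, vol. 233, 2013.

[2] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. "Scheduling Split Intervals". *SIAM Journal on Computing*, vol. 36, 2006.

[3] J.-J. Chen. "Computational Complexity and Speedup Factors Analyses for Self-Suspending Tasks". *IEEE Real-Time Systems Symposium*, 2016.

[4] J.-J. Chen, G. Nelissen, W.-H. Huang, et al. "Many Suspensions, Many Problems: A Review of Self-Suspending Tasks in Real-Time Systems". *Real-Time Systems*, vol. 55, 2019.

[5] M. L. Dertouzos. "Control Robotics: The Procedural Control of Physical Processes". *IFIP Congress*, 1974.

[6] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[7] J. Gergov. "Algorithms for Compile-Time Memory Optimization". *ACM-SIAM Symposium on Discrete Algorithms*, 1999.

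[8] M. Günzel, K.-H. Chen, and J.-J. Chen. "EDF-Like Scheduling for Self-Suspending Real-Time Tasks". arXiv:2111.09725, 2021.

[9] W. A. Horn. "Some Simple Scheduling Algorithms". *Naval Research Logistics Quarterly*, vol. 21, 1974.

[10] H. A. Kierstead and W. T. Trotter. "An Extremal Problem in Recursive Combinatorics". *Congressus Numerantium*, vol. 33, 1981.

[11] A. K. Lerner and F. Nazarov. "Intuitive Dyadic Calculus: The Basics". *Expositiones Mathematicae*, vol. 37, 2019.

[12] I. Shapira. *Scheduling Splitting Intervals*. M.Sc. thesis, Technion, 2001.

[13] A. C.-C. Yao. "Probabilistic Computations: Toward a Unified Measure of Complexity". *IEEE Symposium on Foundations of Computer Science*, 1977.
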